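# Maximization of the Information Divergence from i.i.d. Sequences over a Finite Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract**

The information divergence from the distributions of i.i.d. sequences of length $n\ge2$ over $m\ge 2$ letters is maximized. The maximum and all global maximizers are found for $n\ge m^2$, for $n\ge(1+o(1))\,m^2/\ln m$, and for all $n\ge m$ if $m\le6$. In these ranges a maximizer has one or two atoms. As $m\to\infty$, the length from which on all maximizers are point masses, as they are for $m=2$, is asymptotic to $2e^{m-3}/m$. The length from which on they have at most two atoms is asymptotic to $m^2/\ln m$. For all $n,m\ge2$ the maximum falls short of $(n-1)\ln m+\ln\min\{m,n\}$ by less than $1.0823\ldots$, the entropy of the reciprocals of Sylvester's sequence, and this constant is best possible.

**Keywords:** Information divergence, Exponential family, I.i.d. sequences, Global maximizers, Sylvester's sequence.

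## 1 Introduction

For a probability measure (pm) $P$ on a finite set and an exponential family $\mathcal E$ on the same set, let

$$D(P\|\mathcal E)\triangleq\inf_{Q\in\mathcal E}\ \sum_x P(x)\ln\frac{P(x)}{Q(x)} .$$

Ay [4] proposed to maximize this function of $P$, and showed that a maximizer has at most $\dim\mathcal E+1$ atoms. Optimality conditions and general methods are in [9, 11, 1]. Explicit solutions are known for few families, see the survey [10].

Matúš [8] solved the problem for binary i.i.d. sequences and for the binomial family. The second result was extended to multinomial families by Juríček [7], using the work of Ay and Knauf [5] on multi-information, and to box models by Alexandr and Hoşten [1]. The first one, [8, Proposition 1], says that the maximizers for binary i.i.d. sequences are the point masses at sequences in which zeros and ones are as equally frequent as possible. No counterpart for larger alphabets seems to have been published.

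This note treats arbitrary finite alphabets, where the binary answer can fail even for exponentially long sequences. Proposition 1 gives the maximum and all global maximizers under any of three conditions on the length and the alphabet size, and contains the binary result. Proposition 2 shows that the resulting ranges for one and two atoms are asymptotically exact. Proposition 3 concerns alphabets at least as large as the length. Proposition 4 determines the maximum in all cases up to an optimal additive constant.

## 2 Main results

Let $n,m\ge2$ and $\mu\triangleq n/m$. Write $H$ for the Shannon entropy, $\eta(u)\triangleq-u\ln u$ and $h(u)\triangleq\eta(u)+\eta(1-u)$. Let a pm $P$ on $\{1,\dots,m\}^n$ have atoms $x^1,x^2,\dots$ with weights $t_1\ge t_2\ge\cdots$, and let the letter $i$ occur $K^j_i$ times in $x^j$. Call $a_i\triangleq\sum_jt_jK^j_i$ the *load* of $i$. The closest i.i.d. distribution has the marginal $a/n$, so the divergence of $P$ from the i.i.d. family is

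$$\rho(P)\triangleq nH(a/n)-H(P)=n\ln m-\Delta(P),$$

where

$$\Delta(P)\triangleq\Phi(a)+H(P),\qquad \Phi(a)\triangleq\sum_i a_i\ln\frac{a_i}{\mu}\ge0 .$$

A *maximizer* is a global maximizer of $\rho$, that is, a minimizer of $\Delta$.

A few elementary facts are used repeatedly. The entropy of a mixture of point masses is at most that of its weights. Moving a load $\varepsilon$ from $i$ to $l$ strictly decreases $\Phi$ if $0<\varepsilon<a_i-a_l$. With $\alpha\triangleq\min_i a_i$, every maximizer therefore satisfies

$$a_i\le\alpha+t_j\quad\text{whenever $i$ occurs in }x^j, \tag{1}$$

for otherwise one occurrence of $i$ could be changed into a letter of load $\alpha$. Differentiation in the weights gives Ay's condition [4] for a maximizer,

$$\ln\frac{t_j}{t_k}=\sum_{i:\,a_i>0}(K^j_i-K^k_i)\ln a_i . \tag{2}$$

If $a>0$ and $a'\ge0$ both have the sum $n$, then $\ln u\le u-1$ yields

$$\Phi(a')\le\Phi(a)+\sum_i(a_i'-a_i)\ln a_i+\sum_i\frac{(a'_i-a_i)^2}{a_i}. \tag{3}$$

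Let moreover $a\ge wb$, where $w>0$ and $b\ge0$ is a vector with the sum $n$ and at most $d$ nonzero entries. Then some sequence has a vector $B$ of letter counts with

$$\Phi\big(a+w(B-b)\big)\le\Phi(a)+\frac{d\,w^2}{4\alpha}. \tag{4}$$

This follows by the standard systematic rounding. Put $B_i=\lfloor U+b_1+\dots+b_i\rfloor-\lfloor U+b_1+\dots+b_{i-1}\rfloor$ with $U$ uniform on $[0,1)$. The $B_i$ sum to $n$, have means $b_i$ and variances at most $\frac14$, and vanish where $b_i=0$. Now take expectations in (3).

A sequence is *balanced* if the counts of any two of the $m$ letters differ by at most one. If $m$ divides $n$, the maximum of $\rho$ is clearly $n\ln m$, attained exactly by the point masses at balanced sequences. For the other $n>m$ write

$$n=qm+r,\quad 0<r<m,\qquad c\triangleq q+1,\qquad s\triangleq m-r,$$

$$n=q's+r',\quad 0\le r'<s,\qquad s'\triangleq s-r' .$$

A balanced sequence $x$ has $r$ letters that occur $c$ times and $s$ *rare* letters that occur $q$ times. Let $y$ consist of the rare letters only, each occurring $q'$ or $q'+1$ times. Any pm $(1-t)\delta_x+t\delta_y$ with such $x$ and $y$ is denoted by $P_t$. Its divergence $\rho(P_t)$ is

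$$\phi(t)\triangleq n\ln n+r\,\eta\big(c(1-t)\big)+r'\eta\big(q(1-t)+(q'+1)t\big)+s'\eta\big(q(1-t)+q't\big)-h(t).$$

**Proposition 1.** *Let $n>m$, let $m$ not divide $n$, and assume one of the following:*

*(a) $s$ divides $n$;*

*(b) $s\le q\ln(n/s)$;*

*(c) $n/s\ge 2e^{R-2}/R$, where $R\triangleq rc\ln(c/q)$.*

*Then the maximum of $\rho$ equals the maximum of $\phi$ on $[0,1]$, and the maximizers are exactly the pm's $P_t$ with $t$ maximizing $\phi$. Such a $t$ is either $0$ or $u/(1+u)$, where $u$ is the largest positive root of*

$$\big(q+(q'+1)u\big)^{r'(q'+1-q)}\,\big(q+q'u\big)^{s'(q'-q)}=c^{rc}\,u. \tag{5}$$

*Under (c) it is $0$.*

Condition (b) holds whenever $m\le q\ln q$, in particular when $n\ge m^2$ and $m\ge3$. For $m=2$ condition (c) always holds, see Section 3.

*Proof.* With $u=t/(1-t)$, the logarithm of the ratio of the left and right sides of (5) equals $-\phi'(t)$. The exponents on the left are nonnegative and sum to $rc\ge2$. Hence $-\phi'$ is a strictly convex function of $\ln u$ that tends to $+\infty$ at both ends, and $\phi$ can be largest only at $0$ or at the largest root. It remains to show that every maximizer is some $P_t$, with $t=0$ under (c).

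Put $\nu\triangleq n/s$, $L\triangleq\ln\nu>0$ and $\tau\triangleq s/(n+s)<\frac12$. Since $n+s=mc$,

$$c(1-\tau)=\mu,\qquad c\tau=s/m,\qquad h'(\tau)=L .$$

Let $P$ be a maximizer and $t\triangleq1-t_1$. Then $H(P)\ge h(\min\{t,\frac12\})$, so

$$\Delta(P)<h(\tau)\quad\text{implies}\quad t<\tau. \tag{6}$$

*Cases (a) and (c).* For $0\le t\le\tau$ let $W(t)$ be the value of $\Phi$ at a vector with $r$ entries $c(1-t)$ and $s$ entries $q+rct/s$, and let $g\triangleq W+h$. The $r$ most frequent letters of $x^1$ fill at least $rc$ positions. If $t<\tau$, their mean load is thus at least $c(1-t)>\mu$. Averaging the loads over these letters, and over the others, gives by convexity

$$\Phi(a)\ge W(t),\qquad\Delta(P)\ge g(t)\qquad(t<\tau). \tag{7}$$

If $\Delta(P)=g(t)$ here, then $P$ has at most two atoms, the $r$ letters have the load $c(1-t)$, and the others have a common load below $\mu$. The counts in $x^1$ are then at most $c$ and $q$, respectively. So $x^1$ is balanced and $P=P_t$.

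In terms of $z=\nu t/(1-t)\in(0,1]$,

$$W'(t)=rc\ln\frac{q+z}{c},\qquad h'(t)=\ln\frac\nu z . \tag{8}$$

Thus $g'(\tau)=L>0$ and $\min g<g(\tau)=h(\tau)$. Under (a), $\Delta(P_t)=g(t)$ on $[0,\tau]$, so $\Delta(P)\le\min g$. By (6) and (7), $\Delta(P)=g(t)$, and $P=P_t$.

Under (c), concavity of the logarithm gives $g'(t)\ge\ln(\nu/z)-R(1-z)$. The integral of this bound from $0$ to $z$ is

$$z\Big[\ln\frac{e\nu}{z}-R+\frac{Rz}2\Big]\ \ge\ z\Big[\ln\frac{\nu R}2+2-R\Big]\ \ge\ 0,$$

where the first inequality is strict unless $z=2/R$. As $dt/dz=\nu/(\nu+z)^2$ is positive and strictly decreasing, integration by parts shows that $g>g(0)$ on $(0,\tau]$. Since $\Delta(P)\le\Delta(P_0)=g(0)$, relations (6) and (7) force $t=0$ and $P=P_0$.

*Case (b).* For $0<\xi\le2$ consider $P_{\tau-\xi\tau^2}$. It has $r$ loads equal to $\mu+\xi\tau s/m$. The other $s$ loads have the mean $\mu-\xi\tau r/m$ and lie in an interval of length at most $\tau$. By (3), applied at the constant vector, and by concavity of $h$,

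$$\Delta(P)\le\Delta(P_{\tau-\xi\tau^2})\le h(\tau)-\tau^2\Big[\xi L-\frac s\mu\Big(\xi^2\frac rm+\frac14\Big)\Big]. \tag{9}$$

This bound does not use (b). Under (b) one has $s/\mu\le L$, so the bracket is positive for $\xi=\frac12$, and $t<\tau$ by (6).

The inequality $t<\tau$ alone has two consequences. First, some letter occurs at least $c$ times in $x^1$, so (1) gives

$$\alpha\ge q(1-t). \tag{10}$$

Second, $ct_1>\mu\ge\alpha$. By (1), a letter that occurs at least $c$ times in $x^1$ therefore occurs there exactly $c$ times, and in no other atom. Since $\sum_i(c-K_i^1)=s$, the other atoms together use at most $s$ letters.

From (10), $t/(1-t)<s/n$ and (b),

$$nt/\alpha<s/q\le L. \tag{11}$$

Suppose that $P$ has a third atom. Let $w=t_2+t_3$ and $v=nw/\alpha$, so that $v<L$. By (1) and (2), $\ln(t_2/t_3)\le n\ln(1+t_2/\alpha)\le v$. Therefore

$$w\,h\Big(\frac{t_3}w\Big)\ge w\,h\Big(\frac1{1+e^v}\Big)>\frac{wv}{1+e^v}>\frac{wv}{2\nu}=\frac{sw^2}{2\alpha}.$$

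Replace $x^2$ and $x^3$ by one atom of weight $w$, chosen by (4) with $b=(t_2K^2+t_3K^3)/w$. The entropy drops by at least $w\,h(t_3/w)$, while $\Phi$ grows by at most $sw^2/(4\alpha)$. This contradicts optimality, so $P$ has at most two atoms.

If $t=0$, then $x^1$ is balanced by (1). Otherwise let $\beta\triangleq\max_ia_i$. By (2),

$$L<\ln\frac{1-t}t\le n\ln\frac\beta\alpha\le\frac{n(\beta-\alpha)}\alpha,$$

and (11) gives $\beta-\alpha>t$. The proof is completed by the following assertion, which does not use (b).

> $(*)$ A maximizer with two atoms, $t<\tau$ and $\beta-\alpha>t$ has the form $P_t$.

Let $i$ have the load $\beta$. By (1) it does not occur in $x^2$, and so $K_i^1=c$. Write $1-t=kt+\varepsilon$ with an integer $k\ge0$ and $0<\varepsilon\le t$. Suppose that $K^1_l<q$ for some letter $l$. By (10), $tK_l^2\ge1-t$, so $K^2_l>k$. Changing one $i$ in $x^1$ into $l$, and $k$ occurrences of $l$ in $x^2$ into $i$, moves the load $\varepsilon$ from $i$ to $l$. Optimality thus requires

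$$\beta-a_l\le\varepsilon\quad\text{whenever }K_l^1<q. \tag{12}$$

A letter $l'$ of load $\alpha$ consequently has $K^1_{l'}=q$. Then $\beta-\alpha-\varepsilon$ is a positive integer multiple of $t$. Together with (12) this gives $a_l\ge\alpha+t$, and equality holds by (1). Changing one $l$ in $x^2$ into $l'$ merely interchanges two loads. The result is a maximizer with the same $x^1$, $t$, $\alpha$ and $\beta$, in which $l$ has the load $\alpha$. This contradicts (12).

So $x^1$ is balanced and $x^2$ uses only its rare letters. By (1), their counts in $x^2$ differ by at most one. $\square$

Let $N_k(m)$ be the least $N\ge2$ such that, for every $n\ge N$, all maximizers have at most $k$ atoms.

**Proposition 2.** *As $m\to\infty$,*

$$N_1(m)\sim\frac{2e^{m-3}}m\qquad\text{and}\qquad N_2(m)\sim\frac{m^2}{\ln m}.$$

*Proof.* Fix $0<\varepsilon<\frac1{100}$ and let $m$ be large. Multiples $n$ of $m$ need no attention.

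Let $n\ge(1+\varepsilon)2e^{m-3}/m$. Then $r\le R\le r+r/q$, and $r/q\to0$ uniformly. For $m\ge5$ the numbers $(m-r)e^r/r$ increase with $r=1,\dots,m-1$, because consecutive ratios are at least $e(m-2)/(2m-2)>1$. Hence $2se^{R-2}/R\le(1+o(1))\,2e^{m-3}/m$, and (c) holds.

Conversely, take $n\sim(1-\varepsilon)2e^{m-3}/m$ with $s=1$, and $t=2/(rn)<\tau$. By (8), $W'\le-r(1-z)$. Therefore

$$\frac{\Delta(P_t)-\Delta(P_0)}t\le-r+\frac{rnt}{2(1-t)}+\ln\frac et\ \longrightarrow\ \ln(1-\varepsilon)<0 .$$

As $P_0$ is the best point mass, the first assertion follows.

If $n\ge(1+\varepsilon)m^2/\ln m$, then $m\le q\ln q$ and (b) holds. For the converse let $r=\lfloor\varepsilon m\rfloor$. Since $s'\equiv-(q+1)r\pmod s$, among any $\lceil s/r\rceil+1$ consecutive values of $q$ there is one with $r<s'\le2r$. Choose such a $q\sim(1-4\varepsilon)m/\ln m$. Then

$$L\sim\ln m,\qquad \mu L\sim(1-4\varepsilon)m,\qquad r'\ge(1-3\varepsilon)m,\qquad r^2/n\to\infty .$$

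It suffices to refute that a maximizer $P$ has at most two atoms for this $n$. Assume that it does, and let $t=1-t_1$.

By (9) with $\xi=2$, $\Delta(P)\le h(\tau)-\frac32\tau^2L$, so $t<\tau$. Pinsker's inequality and (7) give

$$\frac{2r^2s^2}{nm^2}\Big(1-\frac t\tau\Big)^2\le W(t)\le h(\tau)\to0,$$

whence $t\sim\tau$. Next, $\frac32\tau^2L\le h(\tau)-h(t)\le(\tau-t)h'(t)$ with $h'(t)\sim L$. Thus

$$\beta-\alpha\ge c(1-t)-\mu=c(\tau-t)\ge\big(\tfrac32-o(1)\big)\tfrac sm\,\tau>t ,$$

and $P=P_t$ by $(*)$.

Let the sequence $y'$ use, as evenly as possible, the $s'$ letters that occur $q'$ times in $y$. Move the fraction $\theta=\varepsilon s'/(n+s')$ of the weight of $y$ to $y'$. The entropy grows by at most $t\,h(\theta)\sim\varepsilon ts'L/n$.

Only the loads of the $s$ rare letters change. Their mean is preserved, and before the move the sum of their squared deviations from it is $V=t^2r's'/s$. Since $q'+1=(n+s')/s$, the move multiplies the deviation of each of the $r'$ larger loads by $1-\varepsilon$, and so also the mean deviation of the other $s'$ loads. The new sum is thus at most $(1-\varepsilon)^2V+t^2\theta^2s'/4=\big((1-\varepsilon)^2+o(1)\big)V$. All these loads are uniformly asymptotic to $\mu$. By Taylor's formula, $\Phi$ drops by at least $(2\varepsilon-\varepsilon^2-o(1))V/(2\mu)$.

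As $t\sim s/n$, the ratio of this drop to $t\,h(\theta)$ is at least

$$\Big(1-\frac\varepsilon2-o(1)\Big)\frac{r'}{\mu L}\ \ge\ \frac{(1-\varepsilon/2)(1-3\varepsilon)}{1-4\varepsilon}-o(1)\ >\ 1 .$$

Hence $P$ is not a maximizer. $\square$

When $m\ge n$, write $m=kn+\ell$ with $0\le\ell<n$, and let $\gamma\triangleq n/(n-1)$.

**Proposition 3.** *If $m\ge n$, then $\rho\le(n-1)\ln(kn^\gamma+\ell^\gamma)$. The bound is attained if and only if $\ell=0$ or $\ell$ divides $n$. In that case the maximizers are exactly the following pm's. They have $k$ atoms that together contain $kn$ distinct letters and, if $\ell>0$, one more atom that contains each remaining letter $n/\ell$ times. The weights are proportional to $n^\gamma,\dots,n^\gamma,\ell^\gamma$.*

*Proof.* Order the letters by decreasing load. Cut them into $k$ blocks of size $n$, followed by one of size $\ell$ if $\ell>0$. Let the $j$-th block have size $d_j$ and total load $nb_j$. The first $j$ atoms use at most $jn$ letters, so $b_1+\dots+b_j\ge t_1+\dots+t_j$. By strict Schur concavity, $H(P)\ge H(b)$, with equality only if $t_j=b_j$ for all $j$. Also $H(a/n)\le H(b)+\sum_jb_j\ln d_j$. Hence

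$$\rho(P)\le(n-1)\sum_jb_j\ln\frac{d_j^\gamma}{b_j}\le(n-1)\ln\sum_jd_j^\gamma .$$

Equality throughout means that $t_j=b_j$ is proportional to $d_j^\gamma$ and that the loads are constant on blocks. They then equal $t_1$ on the blocks of size $n$ and are smaller on the remaining one. The first $k$ atoms, each of weight $t_1$, must therefore use each of the first $kn$ letters exactly once. If $\ell>0$, the last atom must use only the other letters, equally often. Conversely, these pm's give equality. $\square$

From now on in this section $q$ is any positive integer. Let $E_0\triangleq1$, $\sigma_j\triangleq qE_{j-1}+1$ and $E_j\triangleq\sigma_1\cdots\sigma_j$. Then $\sigma_{j+1}=\sigma_j^2-\sigma_j+1$, and the numbers $\pi_j\triangleq q/\sigma_j=1/E_{j-1}-1/E_j$ sum to one. Their entropy is

$$C_q\triangleq\sum_{j\ge1}\frac q{\sigma_j}\ln\frac{\sigma_j}q=\ln\frac{\sigma_1}q+\sum_{j\ge1}\frac{\lambda_j}{E_j},\qquad\lambda_j\triangleq\ln\frac{\sigma_{j+1}}{\sigma_j}.$$

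For $q=1$ the $\sigma_j$ form Sylvester's sequence, and

$$C_1=\frac{\ln2}2+\frac{\ln3}3+\frac{\ln7}7+\frac{\ln43}{43}+\cdots=1.0823\ldots$$

**Proposition 4.** *If $n\ge qm$, then*

$$n\ln m-C_q<\max\rho\le n\ln m .$$

*For all $n,m\ge2$,*

$$0\le(n-1)\ln m+\ln\min\{m,n\}-\max\rho<C_1 .$$

*In neither assertion can the constant be decreased.*

The construction below adapts the greedy expansion into Egyptian fractions. The proof of optimality borrows two ideas. One is the derivation of product-sum inequalities from Minkowski's theorem, developed for lattice simplices by Hensley [6] and Averkov [2], see also [3, 13]. The other is Soundararajan's comparison with Sylvester's sequence [12].

*Proof.* The upper bounds on $\rho$ follow from $\Delta\ge0$ and from Proposition 3 with $\ell^\gamma\le\ell n^{\gamma-1}$.

*The first lower bound.* The case $n=qm$ is trivial, so let $n>qm$. Vectors $b^j\in[0,1]^m$ with sums $T_j$ are built recursively from $b^0=(1,\dots,1)$. While $T_{j-1}>0$, let $c_j$ be the least positive integer with $\sum_i\lfloor c_jb_i^{j-1}\rfloor\ge n$. Go through the letters in order and take $\lfloor c_jb^{j-1}_i\rfloor$ copies of $i$, stopping as soon as $n$ symbols have been taken. This gives a sequence with counts $K^j$. Assign it the weight $\mu/c_j$ and put $b^j=b^{j-1}-K^j/c_j$. If the process stops, let all later $T_j$ be zero.

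After $j$ steps the total weight is $1-T_j/m$ and the loads are $\mu(1-b^j_i)$. Each step creates at most one new noninteger entry, so $b^j$ has at most $j$ of them. Minimality of $c_j$ gives $(c_j-1)T_{j-1}\le(n-1)+(j-1)$. As $T_j=T_{j-1}-n/c_j$,

$$c_j\ge n/T_{j-1},\qquad c_jT_j\le T_{j-1}+j-2. \tag{13}$$

In particular $c_1\ge\sigma_1$, and

$$T_j\le(m-1)/E_j \tag{14}$$

holds for $j=1$.

The entropy of a probability vector is at most its cross-entropy with $\pi$. So a mixture of point masses whose weights have the tails $T_j/m$ satisfies

$$H(P)\le\ln\frac{\sigma_1}q+\frac1m\sum_{j\ge1}\lambda_jT_j. \tag{15}$$

If (14) holds for all $j\ge1$, the finite or countable mixture just built is a pm with all loads equal to $\mu$, and $\Delta(P)<C_q$ by (15).

Otherwise let $k\ge2$ be the first index that violates (14). By (13), $c_k>qE_{k-1}$, so $c_k\ge\sigma_k$. Equality would give

$$T_k\le\frac{m-1}{E_{k-1}}-\frac{q(m-1)}{\sigma_k}=\frac{m-1}{E_k}.$$

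Hence $c_k\ge\sigma_k+1$, and (13) yields

$$(\sigma_k+1)T_k\le\frac{m-1}{E_{k-1}}+k-2<\sigma_kT_k+k-2 .$$

Thus $T_k<k-2$ and $k\ge3$. Since $E_{k-1}\ge6$ and $n\ge3$, the first inequality also shows that

$$T_k\le\frac{m-1}{E_k}+\frac{k-2}{\sigma_k+1},\qquad T_k\le\frac{n(k-1)}{3(\sigma_k+1)} .$$

Keep the first $k$ sequences and add one of weight $w=T_k/m$, chosen by (4) with $a=(\mu,\dots,\mu)$ and $b=nb^k/T_k$. The vector $b^k$ has at most $k$ noninteger entries and at most $k-3$ entries equal to $1$. The loads of the resulting pm $P$ therefore satisfy $m\Phi\le(2k-3)T_k^2/(4n)$. Together with (15), where the tails beyond $k$ now vanish, this gives

$$m\big(C_q-\Delta(P)\big)\ge\frac{\lambda_1}{E_1}+\frac{\lambda_2}{E_2}-G_k,\qquad G_k\triangleq\frac{(k-2)\big[\ln\sigma_k+(k-1)(2k-3)/12\big]}{\sigma_k+1}.$$

Here $\lambda_k<\ln\sigma_k$ was used. From $k\ge3$ to $k+1$ the numerator of $G_k$ grows by a factor of at most $5$, and the denominator by more than $\sigma_k-2\ge5$. So $G_k\le G_3=(\ln\sigma_3+\frac12)/(\sigma_3+1)$.

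For $q=1$ one has $G_3<0.31$, while $\frac12\ln\frac32+\frac16\ln\frac73>0.34$. For $q\ge2$ one has $14\sigma_1<\sigma_3<\sigma_1^4\le q^8$ and $\lambda_1>\ln q$, so $G_3<9\ln q/(14\sigma_1)<\lambda_1/E_1$. In both cases $\Delta(P)<C_q$.

*The second lower bound.* In view of the above and Proposition 3, only $m=kn+\ell$ with $k\ge1$ and $0<\ell<n$ remains. Give the weight $n/m$ to each of $k$ sequences that together contain $kn$ distinct letters. Give the weight $\ell/m$ to a pm on sequences of the other letters with $\rho>n\ln\ell-C_1$. It exists by the first bound, or trivially if $\ell=1$. These parts use disjoint sets of letters. Hence the divergence of the mixture is the weighted mean of their divergences plus $n-1$ times the entropy of the mixing weights. It falls short of $(n-1)\ln m+\ln n$ by less than

$$\frac\ell m\Big(\ln\frac n\ell+C_1\Big)\le\frac1e+\frac{C_1}2<C_1 .$$

*Optimality.* Let $m=r^2$, $n=qm+r$ and $r\to\infty$, and take a maximizer $P$ for each $r$. Along a subsequence each ordered weight $t_j$, taken as zero if there are fewer than $j$ atoms, converges to some $p_j$. From $H(P)<C_q$ and $t_j\le1/j$ it follows that $\sum_{j>k}t_j\le C_q/\ln k$ for $k\ge2$, so $\sum_jp_j=1$. The main step is to prove

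$$p_1\cdots p_k\le q^k(1-p_1-\dots-p_k),\qquad k\ge1. \tag{16}$$

Suppose that this fails for some $k$. Then $p_k>0$. For $w\in\mathbb R^k$ put $S=w_1+\dots+w_k$. The $k$ linear forms $q(w_j/p_j-S)$ have the determinant

$$q^k\,\frac{1-p_1-\dots-p_k}{p_1\cdots p_k}\in[0,1).$$

The set where all of them are below $1$ in absolute value is convex and symmetric, and its volume exceeds $2^k$. By Minkowski's theorem it contains a nonzero integer vector $w$. If $S=0$, then $|w_j|<p_j/q\le1$ for all $j$, which is impossible. So $S\ge1$ can be assumed.

Choose $\kappa>0$ with $\max_jw_j/p_j<\kappa<S+1/q$. For large $r$ one has $w_j\le\kappa t_j$ for all $j\le k$. The integers $Z_i\triangleq\sum_{j\le k}w_jK^j_i-qS$ then satisfy

$$Z_i\le\kappa a_i-qS,\qquad\sum_iZ_i=S(n-qm)\ge r .$$

The letters with $Z_i\ge1$ thus carry a total load of at least $r/\kappa$, and each has a load of at least $(qS+1)/\kappa$. This constant exceeds $q$, whereas $\mu\to q$. In

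$$\Phi(a)=\sum_i\Big(a_i\ln\frac{a_i}\mu-a_i+\mu\Big)$$

all terms are nonnegative, and the terms of those letters are at least a fixed positive multiple of $a_i$. Hence $\Phi(a)\to\infty$, contrary to $\Delta(P)<C_q$. This proves (16).

The sequence $\pi$ satisfies (16) with equality. Suppose that $p_1+\dots+p_k>\pi_1+\dots+\pi_k$ for some $k$, and take the least one. Then $\sum_{j=l}^k(\pi_j-p_j)<0$ for all $l\le k$, in particular $p_k>0$, and $p_1\cdots p_k<\pi_1\cdots\pi_k$ by (16). As $1/p_j$ is nondecreasing, summation by parts gives the contradiction

$$0<\sum_{j\le k}\ln\frac{\pi_j}{p_j}\le\sum_{j\le k}\frac{\pi_j-p_j}{p_j}<0 .$$

So every tail of $p$ is at least the corresponding tail of $\pi$, and all $p_j$ are positive. Fatou's lemma, the monotonicity of $\ln(1/p_j)$ and the nonnegativity of the divergence now yield, along the subsequence,

$$\liminf\Delta(P)\ge\sum_jp_j\ln\frac1{p_j}\ge\sum_j\pi_j\ln\frac1{p_j}\ge C_q .$$

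The case $q=1$ shows that the constant in the second assertion is optimal as well. $\square$

## 3 Example

Consider small alphabets, with $n=qm+r>m$ as in Proposition 1. Since $r\le R\le r\ln4$, the right side of (c) is below $0.8$, $1.6$ and $4.2$ for $r=1,2,3$, respectively. The left side is at least $(m+r)/(m-r)$. So (c) holds for $r=1$ and any $m$, for $r=2$ and $m\le6$, and for $r=3$ and $m=4$.

Consequently, for $m\le4$ and all $n\ge m$ the maximizers are exactly the point masses at balanced sequences. The case $m=2$ is [8, Proposition 1].

The remaining cases with $m\le6$ are covered too. Condition (a) holds if $s=1$, if $s=2$ and $q=1$, and if $s=3$ and $m=6$. Condition (b) holds if $s=2$ and $q\ge2$.

The binary answer fails already for five letters. For $m=5$ and $n=9$ one has $s=1$, and

$$\phi(\tfrac1{30})-\phi(0)=8\ln2-\tfrac{116}{15}\ln\tfrac{29}{15}-\tfrac{19}{15}\ln\tfrac{19}{15}-h(\tfrac1{30})=0.0014\ldots>0 .$$

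Equation (5) reads $(1+9u)^8=256\,u$, with the largest root $u\approx0.035$. Up to permutations of letters and positions, the only maximizer is

$$(1-t)\,\delta_{112233445}+t\,\delta_{555555555},\qquad t=\frac u{1+u}\approx0.034 .$$

## 4 Discussion

For a sample of words of length $n$ with the empirical distribution $P$, the number $\rho(P)$ is the log-likelihood per word that is lost by assuming i.i.d. letters. Under the conditions of Proposition 1, the worst case is one balanced word, possibly with an admixture of a second word that supplies the letters the first one underuses. For large alphabets this admixture can be necessary at exponentially large lengths. The general bound of [4] allows $m$ atoms here, where at most two occur.

In [8] the problem is reduced to two atoms by an extreme point argument, which relies on the family being one-dimensional. For $m>2$ that argument leaves up to $m$ atoms. It is replaced above by the bound (7), which depends only on the largest weight, and by the merging of atoms through (4).

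The exact maximum is not determined here for the pairs $(n,m)$ with $m\nmid n$ that fall outside Proposition 1 and the equality cases of Proposition 3. All of them have $n<m^2$, and Proposition 4 gives their maximum to within $C_1$, or $C_q$ if $n\ge qm$. No bounded number of atoms can suffice for all of them, because the limit weights $p_j$ in the last proof are all positive.

## References

[1] Y. Alexandr and S. Hoşten (2023) Maximum information divergence from linear and toric models. arXiv:2308.15598.

[2] G. Averkov (2012) On the size of lattice simplices with a single interior lattice point. *SIAM J. Discrete Math.* **26** 515–26.

[3] G. Averkov, J. Krümpelmann and B. Nill (2015) Largest integral simplices with one interior integral point: Solution of Hensley's conjecture and related results. *Adv. Math.* **274** 118–66.

[4] N. Ay (2002) An information-geometric approach to a theory of pragmatic structuring. *Ann. Probab.* **30** 416–36.

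[5] N. Ay and A. Knauf (2006) Maximizing multi-information. *Kybernetika* **42** 517–38.

[6] D. Hensley (1983) Lattice vertex polytopes with interior lattice points. *Pacific J. Math.* **105** 183–91.

[7] J. Juríček (2011) Maximization of the information divergence from multinomial distributions. *Acta Univ. Carolin. Math. Phys.* **52** (1) 27–35.

[8] F. Matúš (2004) Maximization of information divergences related to binary i.i.d. sequences. In: *Proceedings IPMU 2004*, Vol. 2, 1303–6, Perugia, Italy.

[9] F. Matúš (2007) Optimality conditions for maximizers of the information divergence from an exponential family. *Kybernetika* **43** 731–46.

[10] G. Montúfar, J. Rauh and N. Ay (2013) Maximal information divergence from statistical models defined by neural networks. arXiv:1303.0268.

[11] J. Rauh (2011) Finding the maximizers of the information divergence from an exponential family. *IEEE Trans. Inform. Theory* **57** 3236–47.

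[12] K. Soundararajan (2005) Approximating 1 from below using $n$ Egyptian fractions. arXiv:math/0502247.

[13] Y. Zou (2024) Optimal upper bounds for anti-canonical volumes of singular toric Fano varieties. arXiv:2407.19870.
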